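# Sharp asymptotic time-uniform confidence sequences with arbitrary boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic confidence sequences for a mean are usually justified for one family of boundary curves at a time. For iid observations with finite variance, we show that the whole sequence of Student statistics from time $n$ onwards can be replaced by its Gaussian counterpart, simultaneously for all boundaries and on an infinite horizon. The error has a finite-sample bound that depends only on a truncated moment and tends to zero without further assumptions. As a consequence, we characterise the boundaries that give sharp confidence sequences, remove the growth conditions of Gnettner and Kirch (2025), and justify every $\alpha$-spending scheme.

## 1. Introduction

The classical confidence interval for the mean of iid observations rests on the fact that Student's statistic $T_n$ satisfies

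$$\mathbb P(T_n\in I)-\mathbb P(G_n\in I)\to0\quad\text{uniformly in all intervals }I,$$

where $G_t=W(t)/\sqrt t$ for a standard Wiener process $W$. The corresponding statement for time-uniform confidence sequences is

$$\mathbb P(T_t\in I_t\text{ for all }t\ge n)-\mathbb P(G_t\in I_t\text{ for all }t\ge n)\to0\quad\text{uniformly in all sequences of intervals }(I_t).\tag{1}$$

Existing results treat particular sequences. Robbins and Siegmund (1970) assume a known variance and rescale a fixed curve that satisfies monotonicity and integral conditions. Waudby-Smith et al. (2024) allow an estimated variance for a Gaussian mixture boundary, and Gnettner and Kirch (2025) do so for a class of weight functions with polynomial growth restrictions. Related results for self-normalised sums are the integral tests, Darling–Erdős theorems and weighted approximations of Griffin and Kuelbs (1991) and Csörgő et al. (2003, 2008).

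With more than two moments, Waudby-Smith et al. (2023) obtain uniformity in the distribution for the mixture boundary. Mathis and Waudby-Smith (2026) obtain it for power boundaries, together with uniformity in the horizon except in the square-root case. Ge and Liu (2026) and Kutta and Shao (2026) treat time series.

In this paper, we prove (1) under finite variance alone, with an error bound. Section 2 gives the consequences for confidence sequences and Section 3 those for sequential tests. The approximation itself is stated and proved in Section 4.

## 2. Sharp confidence sequences with arbitrary boundaries for a location problem

We use the notion of sharpness of Gnettner and Kirch (2025), in which $m$ is the asymptotic parameter.

**Definition 2.1.** Let $\alpha\in(0,1)$. Intervals $(C_t(m))_{t\in\mathbb N}$ form a sharp asymptotic $(1-\alpha)$-confidence sequence for $\mu_X$ if their coverage $p(m)=\mathbb P(\mu_X\in C_t(m)\text{ for all }t\in\mathbb N)$ tends to $1-\alpha$ as $m\to\infty$.

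**Assumption $\mathcal M$.** The observations $(X_t)_{t\in\mathbb N}$ are iid with mean $\mu_X$ and variance $0<\sigma_X^2<\infty$.

Let $\hat\mu_t$ be the sample mean, $\hat\sigma_t^2=\frac1{t-1}\sum_{i\le t}(X_i-\hat\mu_t)^2$ and $T_t=\sqrt t(\hat\mu_t-\mu_X)/\hat\sigma_t$. For arbitrary deterministic $g_t(m)\in(0,\infty]$, consider the open intervals

$$C_t(m)=\hat\mu_t\pm\hat\sigma_t\,g_t(m)/\sqrt t.\tag{2}$$

If $t=1$ or $\hat\sigma_t=0$, we set $T_t=0$ and $C_t(m)=\mathbb R$. Thus $\mu_X\in C_t(m)$ if and only if $|T_t|<g_t(m)$. The Gaussian coverage is

$$\pi(m)=\mathbb P(|G_t|<g_t(m)\text{ for all }t\ge2).$$

With $Y=(X_1-\mu_X)/\sigma_X$, put

$$\eta_n=\mathbb E\big[Y^2\min(1,|Y|/\sqrt n)\big],\qquad \varepsilon_n=\eta_n^{1/4}\log^{3/2}(e/\eta_n).$$

Both tend to zero under Assumption $\mathcal M$, by dominated convergence. Throughout, $K$ is an absolute constant that may change from line to line. Our main result on confidence sequences follows from Theorem 4.1 below.

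**Theorem 2.2.** *(a) Under Assumption $\mathcal M$, if $g_t(m)=\infty$ for all $t<n$, where $n\ge2$, then $|p(m)-\pi(m)|\le K\varepsilon_n$.*

*(b) The intervals (2) form a sharp asymptotic $(1-\alpha)$-confidence sequence for every distribution satisfying Assumption $\mathcal M$ if and only if, as $m\to\infty$,*

$$(B_1)\ \ g_t(m)\to\infty\text{ for each fixed }t\ge2,\qquad(B_2)\ \ \pi(m)\to1-\alpha.$$

**Proof.** Part (a) is a special case of Theorem 4.1.

Under $(B_1)$, the times before a fixed $n$ contribute $o(1)$ to both coverages. Hence $\limsup_m|p(m)-\pi(m)|\le K\varepsilon_n$ for every $n\ge2$, so $p(m)-\pi(m)\to0$. It remains to show that $(B_1)$ is necessary.

Suppose that $g_t(m)\le c<\infty$ for some $t\ge2$ and infinitely many $m$. Take $0<\delta<\min(1/c,(1-\alpha)/t)$. Let $X_1$ be uniform on $[1,1+\delta]$ with probability $1-\delta$, and otherwise equal to the constant that makes $\mu_X=0$. With probability at least $1-t\delta$ we have $\hat\mu_t\ge1$ and $0<\hat\sigma_t\le\delta$, so that $T_t>c$. Thus $p(m)\le t\delta<1-\alpha$ infinitely often. □

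If the first inspection time tends to infinity, however slowly, part (a) and $(B_2)$ give sharpness uniformly over every class of distributions on which $Y^2$ is uniformly integrable.

Gnettner and Kirch (2025, Theorems 2.2 and 4.1) treat $g_t(m)=c\sqrt{m/t}/\rho(t/m)$ for a weight function $\rho$ with

$$\rho(s)=O(s^{-\gamma_1})\ \ (s\to0),\qquad\rho(s)=O(s^{\gamma_2-1})\ \ (s\to\infty),\qquad0\le\gamma_1,\gamma_2<1/2.\tag{3}$$

This forces a width of order at least $t^{-\gamma_2}$. We need only the following condition, which excludes isolated spikes that the grid $t/m$ could miss.

**Assumption $\mathcal W$.** The function $\rho:(0,\infty)\to[0,\infty)$ has finitely many discontinuities, and $\rho(s)\le\limsup_{y\to s,\,y\ne s}\rho(y)$ at each of them.

**Corollary 2.3.** *Under Assumptions $\mathcal M$ and $\mathcal W$, let $g_t(m)=c\sqrt{m/t}/\rho(t/m)$ and $Z_\rho=\sup_{s>0}\rho(s)|W(s)|\in[0,\infty]$.*

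*(a) For every $c>0$, $p(m)\to\mathbb P(Z_\rho\le c)$.*

*(b) If $\mathbb P(Z_\rho=c)=0$, this remains true with any positive, strongly consistent estimator $\tilde\sigma_t$ in place of $\hat\sigma_t$.*

**Proof.** For $n=n(m)=o(m)$, let $Z_m=\sup_{t\ge n}\rho(t/m)|W(t/m)|$. Then $Z_m\le Z_\rho$, and Assumption $\mathcal W$ gives $Z_m\to Z_\rho$ pathwise. Each event $|G_t|=g_t(m)$ is null, so Brownian scaling yields, for every $c>0$,

$$\mathbb P(|G_t|<g_t(m)\text{ for all }t\ge n)=\mathbb P(Z_m\le c)\to\mathbb P(Z_\rho\le c).$$

If this limit is zero, apply Theorem 4.1 with $n=\lceil\sqrt m\rceil$. Otherwise $\sqrt s\rho(s)\to0$ as $s\to0$, because by Blumenthal's zero–one law $|W(s)|/\sqrt s$ is a.s. unbounded along any given sequence tending to zero. Then $(B_1)$ holds and $p(m)-\pi(m)\to0$. This proves (a), also when a fixed finite set of times is omitted.

For (b), fix $\delta\in(0,1)$ and choose $N$ such that $\sup_{t\ge N}|\tilde\sigma_t/\hat\sigma_t-1|\le\delta$ with probability at least $1-\delta$. The upper limit of the coverage is at most $\mathbb P(Z_\rho\le(1+\delta)c)+\delta$. If $\mathbb P(Z_\rho\le c)>0$, the times $t<N$ are negligible, so the lower limit is at least $\mathbb P(Z_\rho\le(1-\delta)c)-\delta$. Let $\delta\to0$. □

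Part (b) is the theorem of Gnettner and Kirch without (3). Part (a) also covers atoms of $Z_\rho$, which occur for the narrowest boundaries. For example, let $a>0$ and

$$\rho(s)=\mathbb 1\{s\ge1\}\,\big[s\big(a+2\log\log(e^es)+4\log\log\log(e^es)\big)\big]^{-1/2}.$$

The law of the iterated logarithm gives $Z_\rho\ge1$ a.s., and Kolmogorov's test gives $\mathbb P(Z_\rho=1)\to1$ as $a\to\infty$. For $c=1$, the half-width is asymptotic to the optimal $\sigma_X\sqrt{2\log\log t/t}$.

The boundary may also change its shape with $m$. For the square-root boundary on $[m,hm]$, Mathis and Waudby-Smith (2026, Theorem 3.3) prove uniformity over bounded $h$, assuming more than two moments. For iid data, neither restriction is needed.

**Corollary 2.4.** *Under Assumption $\mathcal M$, as $m\to\infty$,*

$$\sup_{h\ge1,\ c>0}\Big|\mathbb P\Big(\max_{m\le t\le hm}|T_t|<c\Big)-\mathbb P\Big(\sup_{1\le s\le h}|W(s)|/\sqrt s\le c\Big)\Big|\to0.$$

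**Proof.** By Theorem 4.1 we may replace $T_t$ by $G_t$. By the Borel–Cantelli lemma, a.s. $\sup_{t\le s\le t+1}|G_s-G_t|\le t^{-1/4}$ for all large integers $t$. By scaling and Lemma 4.3, the remaining difference is therefore at most $o(1)$ plus

$$\mathbb E\sup_{t\ge m}t^{-1/4}|G_t|\le\Big(\mathbb EG_1^8\sum_{t\ge m}t^{-2}\Big)^{1/8}\to0.\qquad\square$$

## 3. Connection to sequential testing and $\alpha$-spending

Following Lan and DeMets (1983), one can prescribe how the level is spent and derive the boundary from that choice. Let $n\ge2$ and $0=\alpha_{n-1}\le\alpha_n\le\alpha_{n+1}\le\cdots$, with limit $\alpha<1$. By the intermediate value theorem, we can choose $g_t\in(0,\infty]$ recursively such that

$$\mathbb P(|G_j|<g_j\text{ for }j=n,\dots,t)=1-\alpha_t.$$

Let $N(\mu)$ be the first $t\ge n$ at which the interval (2) excludes $\mu$. This is the time at which $H_0(\mu):\mu_X=\mu$ is rejected.

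**Theorem 3.1.** *Under Assumption $\mathcal M$, every spending sequence satisfies*

$$\sup_{t\ge n}|\mathbb P(N(\mu_X)\le t)-\alpha_t|\le K\varepsilon_n.$$

*If $\log(\alpha_t-\alpha_{t-1})=o(t)$ along a subsequence, then $N(\mu)<\infty$ a.s. for every $\mu\ne\mu_X$.*

**Proof.** The bound follows from Theorem 4.1. Moreover, $\alpha_t-\alpha_{t-1}\le\mathbb P(|G_t|\ge g_t)\le e^{-g_t^2/2}$, so $g_t=o(\sqrt t)$ along the subsequence. The strong law of large numbers gives the second assertion. □

One-sided hypotheses are covered as well. Suppose that $\mu_X\le\mu$ is rejected at time $t\ge n$ if $\hat\sigma_t>0$ and $\hat\mu_t-\mu\ge\hat\sigma_tg_t/\sqrt t$, simultaneously for all real $\mu$. Some true hypothesis is rejected exactly when $T_t\ge g_t$ for some $t\ge n$. The family-wise error rate is thus within $K\varepsilon_n$ of $\mathbb P(G_t\ge g_t\text{ for some }t\ge n)$.

## 4. Underlying approximation theory

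For random sequences $U,U'$, define

$$d_n(U,U')=\sup\big|\mathbb P(U_t\in I_t\text{ for all }t\ge n)-\mathbb P(U'_t\in I_t\text{ for all }t\ge n)\big|,$$

where the supremum is over all sequences of intervals $I_t\subset\mathbb R$. By monotone limits, it suffices to consider compact intervals up to an arbitrary finite horizon.

**Theorem 4.1.** *There is an absolute constant $K$ such that, under Assumption $\mathcal M$,*

$$d_n(T,G)\le K\,\eta_n^{1/4}\log^{3/2}(e/\eta_n)\qquad\text{for all }n\in\mathbb N.$$

**Remark 4.2.** Studentisation is essential. Einmahl (1989) showed that the Darling–Erdős limit theorem for $\max_{t\le N}\sqrt t(\hat\mu_t-\mu_X)/\sigma_X$ holds if and only if $\mathbb E[Y^2\mathbb 1\{|Y|>u\}]=o(1/\log\log u)$. Statement (1) with $\sigma_X$ in place of $\hat\sigma_t$ would imply that limit theorem, so it fails for some distributions with finite variance.

We need two Gaussian lemmas. The first is a weighted form of Nazarov's (2003) inequality, proved by his argument. Dimension-free versions also appear in Chernozhukov et al. (2026) and in arXiv:2612.24214. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail.

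**Lemma 4.3.** *Let $(U_t)$ be a nonsingular centred Gaussian vector with unit variances. For real $l_t,u_t$ and $\theta_t>0$,*

$$\mathbb P(l_t-\theta_t\le U_t\le u_t+\theta_t\text{ for all }t)-\mathbb P(l_t\le U_t\le u_t\text{ for all }t)\le\mathbb E\max_t\theta_t|U_t|.$$

**Proof.** List the variables $\pm U_t$ as $\langle\nu_j,Z\rangle$, with $Z$ a standard normal vector and distinct unit vectors $\nu_j$. The two events are $Z\in\Lambda(1)$ and $Z\in\Lambda(0)$, where

$$\Lambda(\lambda)=\{x:\langle\nu_j,x\rangle\le b_j+\lambda\theta_j\text{ for all }j\}.$$

Let $\Lambda_j(\lambda)$ be the face on which the $j$th constraint is an equality. Let $q_j(\lambda)$ be the standard Gaussian measure of its projection onto $\nu_j^\perp$. The faces with $0<\lambda\le1$ cover $\Lambda(1)\setminus\Lambda(0)$. By Fubini's theorem, the difference of probabilities is at most

$$\int_0^1\sum_j\theta_j\varphi(b_j+\lambda\theta_j)q_j(\lambda)\,d\lambda.$$

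For fixed $\lambda$, the sets $O_j=\{x+s\nu_j:x\in\Lambda_j(\lambda),\,s>0\}$ are disjoint, since $x$ is the unique point of $\Lambda(\lambda)$ nearest to $x+s\nu_j$. As $\varphi(b)=\int_b^\infty s\varphi(s)\,ds$, the integrand equals $\sum_j\mathbb E[\theta_j\langle\nu_j,Z\rangle\mathbb 1\{Z\in O_j\}]$. This is at most $\mathbb E\max_t\theta_t|U_t|$. □

The second lemma shows that a small change of the clock has a small effect, however long the horizon.

**Lemma 4.4.** *Let $U,U'$ be centred Gaussian Markov sequences with unit variances. Let their correlations between times $t$ and $t+1$ be $e^{-\Delta_t}$ and $e^{-\Delta_t'}$, where $\Delta_t>0$ and $|\Delta_t'-\Delta_t|\le\kappa\Delta_t$ for some $\kappa\in(0,1)$. Then $d_n(U,U')\le2\kappa$.*

**Proof.** On complex $L^2(\varphi)$, let $P_z$ multiply the $j$th Hermite polynomial by $e^{-jz}$. For $\operatorname{Re}z>0$, this operator is a contraction and is holomorphic in $z$. Put $\Delta_t(z)=\Delta_t+z(\Delta_t'-\Delta_t)$ and

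$$f(z)=\int\big(\mathbb 1_{I_n}P_{\Delta_n(z)}\mathbb 1_{I_{n+1}}\cdots P_{\Delta_{N-1}(z)}\mathbb 1_{I_N}\big)(x)\,\varphi(x)\,dx.$$

Then $f$ is holomorphic and bounded by one on $|z|<1/\kappa$. By Mehler's formula and the Markov property, $f(0)$ and $f(1)$ are the two probabilities with horizon $N$. The Schwarz lemma gives $|f(1)-f(0)|\le2\kappa$. □

The main proof uses the truncated variances of Major (1979) and Einmahl (1989). It combines Lindeberg's replacement method with smoothing and anti-concentration, as is customary for rectangles in high dimensions (see Chernozhukov et al., 2017). To remove the dependence on the horizon, we adapt the grid and the smoothing in each dyadic block to the height of the boundary there.

We use Ville's inequality in the following form. If the $y_i$ are independent and $\mathbb Ee^{y_i}\le e^{c_i}$ with $c_i\ge0$, then

$$\mathbb P\Big(\max_{t\le N}\sum_{i\le t}y_i>u\Big)\le\exp\Big(\sum_{i\le N}c_i-u\Big).\tag{4}$$

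**Proof of Theorem 4.1.** Let $\mu_X=0$ and $\sigma_X=1$, and write $\eta=\eta_n$, $\varepsilon=\varepsilon_n$. We may assume that $\varepsilon$ is below a sufficiently small absolute constant. Since $\mathbb E[X_1^2\mathbb 1\{|X_1|>1/2\}]\ge3/4$, we have $3/(8\sqrt n)\le\eta\le\varepsilon^4$. In particular, $n$ is large.

*Step 1: Truncation.* Put

$$a_i=\sqrt{\max(i,n)},\quad\xi_i=X_i\mathbb 1\{|X_i|\le a_i\},\quad v_i=\mathbb E\xi_i^2,\quad\tau_t=\sum_{i\le t}v_i,$$

$$\delta_i=a_i^{-3}+\mathbb E\min(|X_1|/a_i,\ |X_1|^3/a_i^3).$$

The $v_i$ are nondecreasing and lie in $[1-\eta,1]$, so $t/2\le\tau_t\le t$. Each of $\mathbb P(|X_i|>a_i)$, $|\mathbb E\xi_i|/a_i$ and $\mathbb E|\xi_i|^3/a_i^3$ is at most $\delta_i$.

We have $\sum_ia_i^{-3}\le3/\sqrt n$. For $y\ge1$, splitting at $i=y^2$ gives $\sum_i\min(y/a_i,y^3/a_i^3)\le5y^2$. Therefore

$$\sum_{i\ge1}\delta_i\le3/\sqrt n+5\eta\le13\eta.\tag{5}$$

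Take $W$ independent of the data and let $\zeta_i=W(\tau_i)-W(\tau_{i-1})$. A *hybrid* is a sequence of independent pairs whose $i$th member is, by a deterministic choice, the data pair $(\xi_i,\xi_i^2-v_i)$, the Gaussian pair $(\zeta_i,0)$ or $(0,0)$. Write $(A_t,D_t)$ for its partial sums.

Fix a smooth, compactly supported $\chi:\mathbb R\to[0,2]$ with $\chi(u)=(1+u)^{-1/2}$ for $|u|\le1/2$, and set

$$R_t=A_t\,\tau_t^{-1/2}\chi(D_t/\tau_t).$$

Using only data pairs gives a process $R^X$. Using only Gaussian pairs gives $R^W_t=W(\tau_t)/\sqrt{\tau_t}$. For the data pairs, the Hájek–Rényi inequality gives

$$\mathbb P(|D_t|>t/4\text{ for some }t\ge n)\le16\sum_i\mathbb E\xi_i^4/a_i^4\le K\eta.$$

Together with (5), this shows that with probability at least $1-K\eta$,

$$R_t^X=Q_t:=\frac{\sum_{i\le t}X_i}{(\sum_{i\le t}X_i^2)^{1/2}}\quad\text{for all }t\ge n.\tag{6}$$

Steps 2–6 prove that $d_n(R^X,R^W)\le K\varepsilon$.

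*Step 2: Scales adapted to the boundary.* Let $n_k=2^kn$ and $B_k=\{n_k,\dots,2n_k-1\}$ for $k\ge0$. Fix a rectangle $\mathcal I$ given by intervals $[l_t,u_t]$ on finitely many initial blocks. From now on, $k$ ranges over these blocks. Put

$$x_k=\max\Big(0,\ \min_{t\in B_k}\min(u_t,-l_t)\Big).$$

There are $t_k\in B_k$ and a sign such that the event $E_k=\{\pm R^W_{t_k}>x_k\}$ implies $R^W\notin\mathcal I$. The correlation of $R^W_{t_j}$ and $R^W_{t_k}$ is at most $2\cdot2^{-|j-k|/2}$. By Gebelein's (1941) inequality, functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. Hence $\operatorname{Var}(\sum_k\mathbb 1_{E_k})\le K\sum_k\bar\Phi(x_k)$, and Chebyshev's inequality gives

$$\mathbb P(R^W\in\mathcal I)\le K\Big/\sum_k\bar\Phi(x_k).\tag{7}$$

It suffices to treat the case $\sum_k\bar\Phi(x_k)\le2/\varepsilon$. Otherwise, keep the blocks up to the first one at which the partial sum exceeds $1/\varepsilon$. The result for this larger rectangle, together with (7), bounds both of its probabilities by $K\varepsilon$. The same bound then holds for $\mathcal I$.

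Define

$$w_k=\sqrt{x_k^2+2\log(1/\varepsilon)},\qquad\theta_k=\varepsilon/w_k,\qquad\gamma_k=\varepsilon/w_k^4.$$

All $w_k$ are large because $\varepsilon$ is small. The inequality $e^{-x^2}\le K\bar\Phi(x)$ and the definition of $\varepsilon$ yield

$$\sum_ke^{-w_k^2}\le K\varepsilon,\qquad\gamma_k^{-3}e^{-x_k/2}\le K\varepsilon^{-3}\log^6(1/\varepsilon)\le K\varepsilon/\eta.\tag{8}$$

Let $M_k=\max_{t\in B_k}|A_t|/\sqrt{\tau_t}$, so that $|R_t|\le2M_k$ on $B_k$. For $\lambda=\pm6/\sqrt{n_k}$ and $i<2n_k$ we have $|\lambda\xi_i|\le9$. Thus $\mathbb Ee^{\lambda\xi_i}$ and $\mathbb Ee^{\lambda\zeta_i}$ are at most $\exp(9\delta_i+K/n_k)$. By (4) and (5), every hybrid satisfies

$$\mathbb P(M_k>u)\le Ke^{-3u},\qquad\mathbb Ee^{2M_k}\le K.\tag{9}$$

Let $M_k^{(i)}$ denote $M_k$ with the $i$th pair set to zero. If the first coordinate of that pair was $a_iy$, then $M_k\le M_k^{(i)}+2|y|$.

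*Step 3: Discretisation.* Put $b_k=\gamma_k\sqrt{n_k}$. Divide $B_k$ into cells of $\lceil b_k^2\rceil$ consecutive integers, the last one possibly shorter. There are at most $\lceil\gamma_k^{-2}\rceil\le e^{2w_k^2}$ cells. Let $t^*$ be the first point of the cell containing $t$, so that $t-t^*\le b_k^2$.

Call block $k$ *quiet* if $2M_k<x_k-1$, and *regular* if $\max_{t\in B_k}|R_t-R_{t^*}|\le\theta_k$. We claim that, for both $R^X$ and $R^W$,

$$\mathbb P(\text{every block is quiet or regular})\ge1-K\varepsilon.\tag{10}$$

For $i\in B_k$, let $\xi_i'=X_i\mathbb 1\{|X_i|\le b_k\}$. Then $|\mathbb E\xi_i'|\le1/b_k$. Hence the expectations of $e^{\pm\xi_i'/b_k}$, $e^{(\xi_i'/b_k)^2}$ and $e^{\pm\zeta_i/b_k}$ are at most $e^{2/b_k^2}$.

Apply (4) with $u=3w_k^2$ in each cell, and use (8) and (9). Outside an event of probability $K\varepsilon$, we obtain

$$M_k\le w_k^2,\qquad|A_t-A_{t^*}|\le3w_k^2b_k,\qquad|D_t-D_{t^*}|\le3w_k^2b_k^2\qquad(t\in B_k).$$

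This holds in all blocks for $R^W$, and in all blocks with $\max_{i\in B_k}|\xi_i|\le b_k$ for $R^X$. Also $\tau_t-\tau_{t^*}\le b_k^2$, and both first partial derivatives of $(D,\tau)\mapsto\tau^{-1/2}\chi(D/\tau)$ are bounded by $K\tau^{-3/2}$. These blocks are therefore regular:

$$|R_t-R_{t^*}|\le K(w_k^2\gamma_k+w_k^4\gamma_k^2)\le K\varepsilon/w_k^2\le\theta_k.$$

It remains to consider blocks of $R^X$ that are not quiet and contain some $|\xi_i|>b_k$. Since $\xi_i$ and $M_k^{(i)}$ are independent, the probability that such a block exists is at most

$$\sum_k\sum_{i\in B_k}\mathbb P(|\xi_i|>b_k)\,\mathbb P(2M_k^{(i)}\ge x_k-5)\le K\sum_k\sum_{i\in B_k}\delta_i\gamma_k^{-3}e^{-x_k}\le K\varepsilon,$$

by (5), (8) and (9). This proves (10).

*Step 4: Smoothing.* Let $\mathcal I(r)$ be the rectangle with intervals $[l_t-r\theta_k,u_t+r\theta_k]$ for $t\in B_k$. Fix $r\in\{-2,2\}$. For the first point $s$ of a cell in $B_k$, put $u_s'=\min_{t^*=s}u_t+r\theta_k$ and $l_s'=\max_{t^*=s}l_t-r\theta_k$. Summing over these points, define

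$$U_k=\sum_s\Big(e^{(R_s-u_s')/\gamma_k}+e^{(l_s'-R_s)/\gamma_k}\Big),\qquad F_r=\prod_ke^{-U_k}.$$

Suppose that block $k$ is quiet, or that it is regular and $R\in\mathcal I(r-2)$. Then every exponent in $U_k$ is at most $-\theta_k/\gamma_k=-w_k^3$, so $U_k\le2e^{-w_k^2}$.

Conversely, a constraint of $\mathcal I(r+2)$ cannot be violated in a quiet block. If it is violated in a regular block, then $U_k\ge e^{w_k^3}\ge1/\varepsilon$, so $F_r\le\varepsilon$. By (8) and (10), both $R=R^X$ and $R=R^W$ therefore satisfy

$$\mathbb P(R\in\mathcal I(r-2))-K\varepsilon\le\mathbb EF_r(R)\le\mathbb P(R\in\mathcal I(r+2))+K\varepsilon.\tag{11}$$

Considering quiet and non-quiet blocks separately also gives, for arbitrary values of the pairs,

$$\min(1,U_k)\le Ke^{M_k-x_k/2}.\tag{12}$$

*Step 5: Replacement.* Fix $i$. Use data pairs before $i$, Gaussian pairs after $i$, and the deterministic pair $(a_iy,a_i^2z)$ at $i$. Let $\psi_i(y,z)=\mathbb EF_r$.

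Only blocks with $2n_k>i$ depend on $(y,z)$. Over these blocks, the numbers $q_k=a_i/\sqrt{n_k}$ have sum at most $K$. For $s\in B_k$, all partial derivatives of $R_s$ in $(y,z)$ of orders one to three are bounded by $Kq_k(1+M_k)$.

Put $H_k=(1+M_k)/\gamma_k\ge1$. By the chain rule, the derivatives of order $j\in\{1,2,3\}$ of $U_k$ are bounded by $Kq_kH_k^jU_k$. Those of $e^{-U_k}$ are thus bounded by

$$Kq_kH_k^j(U_k+U_k^2+U_k^3)e^{-U_k}\le Kq_kH_k^j\min(1,U_k).$$

Let $\Sigma_j=\sum_{k:2n_k>i}q_kH_k^j\min(1,U_k)$. By the product rule, a derivative of order $j$ of $F_r$ is bounded by $K$ times the sum of the products $\Sigma_{j_1}\cdots\Sigma_{j_p}$ with positive indices adding up to $j$. Since $\Sigma_0\le K$, Hölder's inequality bounds each product by $K\Sigma_j\le K\Sigma_3$. Moreover, by (12),

$$\Sigma_3\le Ke^{4|y|}\sum_{k:2n_k>i}q_k\gamma_k^{-3}e^{-x_k/2}e^{2M_k^{(i)}}.$$

By (8) and (9), we may differentiate under the expectation, and all derivatives of $\psi_i$ of orders one to three are bounded by $K(\varepsilon/\eta)e^{4|y|}$.

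Now take $y=\xi_i/a_i$, $z=(\xi_i^2-v_i)/a_i^2$ and $y'=\zeta_i/a_i$. Then

$$|\mathbb Ey|\le\delta_i,\qquad\mathbb Ez=\mathbb Ey'=0,\qquad\mathbb Ey^2=\mathbb E(y')^2,\qquad\mathbb E|y'|^3e^{4|y'|}\le K\delta_i.$$

Since $|y|\le1$ and $|z|\le\max(y^2,a_i^{-2})$, each of $|yz|$, $z^2$, $|y|^3$ and $|z|^3$ has expectation at most $\delta_i$. A second-order Taylor expansion at the origin gives

$$|\mathbb E\psi_i(y,z)-\mathbb E\psi_i(y',0)|\le K\delta_i\varepsilon/\eta.$$

The differences telescope in $i$, so (5) yields

$$|\mathbb EF_r(R^X)-\mathbb EF_r(R^W)|\le K\varepsilon.\tag{13}$$

*Step 6: Removing the smoothing.* By (11) and (13) with $r=\pm2$,

$$\mathbb P(R^W\in\mathcal I(-4))-K\varepsilon\le\mathbb P(R^X\in\mathcal I)\le\mathbb P(R^W\in\mathcal I(4))+K\varepsilon.$$

By Lemma 4.3, the two Gaussian probabilities differ by at most $8\varepsilon\,\mathbb E\max_k(M_k/w_k)$, where $M_k$ is computed from the Gaussian pairs. For $u^2\ge8$, the exponential maximal inequality for $W$ gives

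$$\mathbb P(M_k>uw_k)\le2e^{-u^2w_k^2/8}\le2e^{1-u^2/8}e^{-w_k^2}.$$

So $\mathbb E\max_k(M_k/w_k)\le K$ by (8), and $d_n(R^X,R^W)\le K\varepsilon$ follows.

*Step 7: Returning to $G$ and $T$.* Apply Lemma 4.4 to $G$ and $R^W$, for which

$$\Delta_t=\tfrac12\log(1+1/t),\qquad\Delta_t'=\tfrac12\log(1+v_{t+1}/\tau_t).$$

We have $1/t\le v_{t+1}/\tau_t\le1/((1-\eta)t)$, so concavity gives $\Delta_t\le\Delta_t'\le\Delta_t/(1-\eta)$. Hence $d_n(R^W,G)\le4\eta$ and $d_n(R^X,G)\le K\varepsilon$.

In particular, since $\sum_{t\ge n}\mathbb P(|G_t|>t^{1/6})\le Kn^{-1/2}$, with probability at least $1-K\varepsilon$ both (6) and $|R_t^X|\le t^{1/6}$ hold for all $t\ge n$. On this event, the identity

$$T_t=Q_t\sqrt{(t-1)/(t-Q_t^2)}\tag{14}$$

gives $|T_t-R_t^X|\le Kt^{-1/2}$ for all $t\ge n$. Enlarging and shrinking the intervals by this amount, and using Lemma 4.3 and Brownian scaling, we obtain

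$$d_n(T,G)\le K\varepsilon+K\,\mathbb E\sup_{t\ge n}|W(t)|/t\le K\varepsilon+Kn^{-1/2}\le K\varepsilon.\qquad\square$$

At a single time, $T_n$ is asymptotically standard normal throughout the domain of attraction of the normal law (Giné et al., 1997). Statement (1) does not extend that far.

**Proposition 4.5.** *There is a symmetric distribution in the domain of attraction of the normal law for which $d_n(T,G)=1$ for all $n$.*

**Proof.** Write $\log_3=\log\log\log$. Take a continuous symmetric distribution with $\mathbb P(|X_1|>u)=u^{-2}\exp(\log u/\log_3u)$ for large $u$. By l'Hôpital's rule,

$$H(u):=\mathbb E\min(X_1^2/u^2,1)=\frac2{u^2}\int_0^us\,\mathbb P(|X_1|>s)\,ds\sim2\,\mathbb P(|X_1|>u)\log_3u.$$

Thus $\mathbb P(|X_1|>u)=o(H(u))$, which is Lévy's criterion for attraction to the normal law. Also $H(2u)\le H(u)/2$ for large $u$.

Let $x\to\infty$ and $N=\lceil x^2e^{x^2/2}\rceil$. Take $I_t=(-\infty,x+1/x]$ for $t=2^k$ with $N<k\le2N$, and $I_t=\mathbb R$ otherwise. Since $N\bar\Phi(x+1/x)\to\infty$, the argument for (7) shows that the Gaussian probability tends to zero. By (14), it suffices to prove $\mathbb P(Q_t>x)=o(1/N)$ uniformly over these times.

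Let $c_i=|X_i|/(\sum_{j\le t}X_j^2)^{1/2}$. Given the absolute values, the signs are independent and symmetric. The conditional probability of $Q_t>x$ is therefore at most $e^{-x^2}\prod_i\cosh(xc_i)\le e^{-x^2/2}$. If some $c_i\ge x^{-1/2}$ and $x\ge16$, this bound improves by the factor $e^{-x/4}$. Hence

$$\mathbb P(Q_t>x)\le e^{-x^2/2}\big(e^{-x/4}+\mathbb P(\max_ic_i<x^{-1/2})\big).$$

Choose $b$ with $tH(b)=\sqrt x$. Then $b\to\infty$ and eventually $b\le t$, so $\log_3b\le3\log x$. It follows that $\mathbb P(\max_{i\le t}|X_i|\le b)\le\exp(-\sqrt x/(7\log x))$.

If instead $2^{j-1}b<\max_{i\le t}|X_i|\le2^jb$ for some $j\ge1$, then $\max_ic_i<x^{-1/2}$ implies

$$\sum_{i\le t}\min\big(X_i^2/(2^jb)^2,\,1\big)>x/4.$$

This sum has mean at most $2^{-j}\sqrt x$. By Chernoff's bound, the event has probability at most $(4e\,2^{-j}/\sqrt x)^{x/4}$. Summing over $j$ gives $\mathbb P(\max_ic_i<x^{-1/2})=o(x^{-2})$, as required. □

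## 5. Discussion and outlook

For iid data with finite variance, the design of a studentised confidence sequence reduces to a Gaussian calculation. Once each fixed early time is asymptotically irrelevant, the boundary needs no smoothness, monotonicity, growth condition or scaling form. One error bound covers open-ended monitoring, finite horizons and group sequential designs with any number of looks.

Several questions remain open. We have not computed $K$, and we do not claim that the exponent $1/4$ is optimal. A single look at symmetric $\pm1$ observations shows that it cannot exceed one. By Proposition 4.5, the distributions satisfying (1) form a proper subclass of the domain of attraction of the normal law, and it would be interesting to identify this subclass. Finally, Steps 3 and 5 use independence to separate one observation from the rest of the path, so a version of (1) for time series needs an additional argument.
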